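# DISTRIBUTION-FREE FLUCTUATION BOUNDS FOR THE GAUSSIAN KERNEL ESTIMATOR OF CONDITIONAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulczycki and Schiøler proved that their estimator of a conditional distribution function, built from a Gaussian kernel and a sigmoid, converges at points of continuity when first the sample size tends to infinity and then the bandwidth tends to zero. Here the second limit is made quantitative for every joint distribution, with an explanatory variable in $\mathbb R^n$. For $\varepsilon,\delta\le 1/2$, outside a set of explanatory values of probability $\delta$, the estimator makes at most $Cn^4(4/3)^{n/2}\varepsilon^{-2}\log(1/\delta)$ fluctuations of size $\varepsilon$ over all bandwidths. For responses in $[0,1]$ and bandwidths at most 1, the whole estimated distribution obeys the same bound in the Lévy metric, with an additional factor $\log(1/\varepsilon)$. For $\varepsilon$ below an absolute constant, both bounds are optimal up to the factor $Cn^4$. In particular, the exact exponential rate of growth with the dimension is $2/\sqrt3$.

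*Keywords:* conditional quantile, kernel estimators, jump inequalities, differentiation of measures, martingales.

## 1. Introduction

Conditional quantiles are commonly estimated by inverting an estimate of the conditional distribution function. When that estimate is of kernel type, the answer depends on a bandwidth. One would like to know that the answer settles down as the bandwidth decreases, and also how many times it can change appreciably before doing so.

The first question was treated in paper (KULCZYCKI and SCHIØLER, 1999) for a neural network composed of Gaussian and sigmoid units. Only convergence of the empirical distributions is required of the data. The theorem of that paper states that the iterated limit, first in the sample size and then in the bandwidth, equals the conditional distribution function at its points of continuity over the support of the explanatory variable.

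The limits cannot be merged in this generality, since no regression estimator is consistent for all stationary ergodic processes (NOBEL, 1999). Positive results use prior information on the regression function (MORVAI et al, 1999; YAKOWITZ et al, 1999). Continuity, on the other hand, is dispensable: by works (DEVROYE, 1981; GREBLICKI et al, 1984), kernel averages converge almost everywhere for an arbitrary distribution of the explanatory variable. These results are qualitative. No general rate in terms of the bandwidth can exist, as a rescaling of the explanatory variable shows.

In martingale theory and harmonic analysis, a missing rate is replaced by a bound on the number of fluctuations. Such bounds are known for martingales (LÉPINGLE, 1976), for ergodic averages and averages with respect to Lebesgue measure (BOURGAIN, 1989; JONES et al, 1998, 2008), and in the setting of doubling measures (ZORIN-KRANICH, 2020). Exponential tails for ergodic averages appear in (KALIKOW and WEISS, 1999). The results on averages use invariance or doubling of the underlying measure, and the distribution of an explanatory variable need have neither property. For arbitrary measures, uniform $L^1$ bounds for a single averaging operator are given in (DEVROYE and WAGNER, 1980; ALDAZ, 2019).

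The present paper gives a fluctuation bound for the estimator of Kulczycki and Schiøler that holds for every joint distribution. It determines the worst-case order in the size of the fluctuations and in the exceptional probability, together with the exact exponential rate in the dimension. The same is done for the whole conditional distribution of a bounded response. I am not aware of earlier results of this kind.

Section 2 collects definitions and two facts about the sphere. The upper bounds are stated and discussed in Section 3, and examples giving the lower bounds are constructed in Section 4. After the conclusion, the appendix contains the proof of the upper bounds.

## 2. Mathematical Preliminaries

Let $(W,V)$ have a distribution $P$ on $\mathbb R\times\mathbb R^n$. The distribution of $V$ is denoted by $\mu$, and $F(d|v)$ is a regular version of $P(W\le d\mid V=v)$. The letters $C,c$ denote positive absolute constants, which may change from line to line. Put

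$$G_n=(4/3)^{n/2},\qquad \phi_t(x)=\exp(-|x|^2/t).$$

The only condition ever imposed on the data $(w_i,v_i)$ is

$$\frac1m\sum_{i=1}^m\delta_{(w_i,v_i)}\to P\quad\text{weakly, with probability 1.}\tag{1}$$

It is equivalent to the assumption on the data in (KULCZYCKI and SCHIØLER, 1999).

Let $(x_r)_{r\in I}$ be a path in a metric space. Its number of $\varepsilon$-fluctuations $N_\varepsilon(x_r;\,r\in I)$ is the supremum of the integers $N$ for which there are points

$$r_1<r_1'\le r_2<r_2'\le\dots\le r_N<r_N'$$

in $I$ such that the distance between $x_{r_i}$ and $x_{r_i'}$ exceeds $\varepsilon$ for every $i$. A real path on $(0,\infty)$ with $N_\varepsilon<\infty$ for all $\varepsilon>0$ has a limit at zero.

Distribution functions are compared in the Lévy metric

$$L(F,H)=\inf\{a>0:\ F(d-a)-a\le H(d)\le F(d+a)+a\ \text{ for all } d\},$$

and the corresponding count is written $N^L_\varepsilon$. This metric describes weak convergence. It controls all quantiles at once, up to an error in their order and in their position.

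Let $\sigma_n$ be the uniform distribution on the unit sphere of $\mathbb R^n$, and let $e_1$ be a unit vector. Then

$$\omega_n:=\sigma_n\{\xi:|\xi-e_1|\le1\}\ge \frac{c}{\sqrt n\,G_n},\tag{2}$$

and there is $\beta=\beta_n>0$ such that

$$\int e^{-\beta|\xi-e_1|^2}\,\sigma_n(d\xi)\le \frac{Ce^{-\beta}}{G_n}.\tag{3}$$

Both statements are trivial for $n\le3$. For $n\ge4$, the variable $u=\langle\xi,e_1\rangle$ has density $c_n(1-u^2)^\alpha$, where $\alpha=(n-3)/2$ and $c\sqrt n\le c_n\le C\sqrt n$. Moreover $|\xi-e_1|^2=2-2u$. On $[\frac12,\frac12+\frac1n]$ one has $1-u^2\ge\frac34(1-\frac2n)$, which gives (2). The second derivative of $\log(1-u^2)$ is at most $-2$, so

$$\log(1-u^2)\le\log\tfrac34-\tfrac43(u-\tfrac12)-(u-\tfrac12)^2 .$$

For $\beta=2\alpha/3$, the integral in (3) is therefore at most $e^{-\beta}c_n(3/4)^\alpha\sqrt{\pi/\alpha}$, which gives (3).

## 3. Fluctuations of the Conditional Distribution Estimator

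With the sigmoid $S(u)=1/(1+e^{-u})$, the estimator under study is

$$F_{m,r}(d|v)=\frac{\sum_{i=1}^m S\big(\frac{d-w_i}{r}\big)\,\phi_{r^2}(v-v_i)}{\sum_{i=1}^m\phi_{r^2}(v-v_i)} .\tag{4}$$

The quantile estimate $q_{m,r}(p|v)$ is the unique solution $d$ of $F_{m,r}(d|v)=p$. Replacing the sample by $P$ gives

$$F_r(d|v)=\frac{E\big[S\big(\frac{d-W}{r}\big)\,\phi_{r^2}(v-V)\big]}{E\,\phi_{r^2}(v-V)} .\tag{5}$$

The following theorem is proved in the appendix.

**THEOREM 1** *There is an absolute constant $C$ such that the following holds for every $n\ge1$, every distribution $P$ on $\mathbb R\times\mathbb R^n$ and all $\varepsilon,\delta\in(0,\frac12]$.*

*(a) For every $d\in\mathbb R$,*

$$\mu\Big\{v:\ N_\varepsilon\big(F_r(d|v);\,r>0\big)>Cn^4G_n\,\varepsilon^{-2}\log\frac1\delta\Big\}\le\delta .\tag{6}$$

*(b) If $0\le W\le1$, then*

$$\mu\Big\{v:\ N^L_\varepsilon\big(F_r(\cdot|v);\,0<r\le1\big)>Cn^4G_n\,\varepsilon^{-2}\log\frac1\varepsilon\,\log\frac1\delta\Big\}\le\delta .\tag{7}$$

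*(c) Assume (1). Then, with probability 1, $F_{m,r}(d|v)\to F_r(d|v)$ as $m\to\infty$ for all $r,d,v$. For every $d$,*

$$\lim_{r\to0}\lim_{m\to\infty}F_{m,r}(d|v)=\tfrac12\big[F(d|v)+F(d-|v)\big]\tag{8}$$

*at $\mu$-almost every $v$, and also at every $v$ in the support of $\mu$ for which $F$ is continuous at $(d,v)$. For $\mu$-almost every $v$, the iterated limit of $q_{m,r}(p|v)$ is the conditional quantile of order $p$, for all $p\in(0,1)$ at which that quantile is unique.*

Parts (a) and (b) are the new statements. Part (c) identifies the limit whose approach they control. Its assertion on continuity points is the theorem of Kulczycki and Schiøler. Its almost everywhere assertions are in essence known from (GREBLICKI et al, 1984), and are recovered here from the fluctuation bound.

Since $P$ is arbitrary, it may be an empirical distribution, and then (5) coincides with (4). Theorem 1 thus has a finite-sample form with no probabilistic assumption. For every data set and every $d$, at all but at most $\delta m$ of the points $v_i$, the path $r\mapsto F_{m,r}(d|v_i)$ makes at most $Cn^4G_n\varepsilon^{-2}\log(1/\delta)$ fluctuations of size $\varepsilon$. This bound does not grow with $m$. Part (b) transfers in the same way.

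Integration of (6) gives $\int N_\varepsilon\,d\mu\le Cn^4G_n\varepsilon^{-2}$. For a path in $[0,1]$, the sum of the $q$-th powers of the absolute increments along any partition is at most $\sum_{k\ge1}2^{-(k-1)q}N_{2^{-k}}$. Hence, for $2<q\le3$,

$$\int\sup_{r_0<r_1<\dots}\ \sum_i\big|F_{r_i}(d|v)-F_{r_{i-1}}(d|v)\big|^q\,\mu(dv)\le\frac{Cn^4G_n}{q-2}.$$

The proof rests on the fact that (5) is a conditional expectation given an observation of $V$ in Gaussian noise. Conditional expectations along a Brownian noise path form a martingale, as in stochastic localisation (ELDAN, 2013; EL ALAOUI and MONTANARI, 2022). The estimator, however, is evaluated at the noiseless point. The main task is to compare the two while losing only $G_n$ and a power of $n$.

Two further ideas are borrowed. The division into long and short fluctuations follows (JONES et al, 1998, 2008). Discarding randomly occurring bad scales is in the spirit of (NAZAROV et al, 2003).

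## 4. Extremal Example

The bounds of Theorem 1 cannot be improved by more than the factor $Cn^4$.

**THEOREM 2** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For all $n\ge1$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\frac12$, there is a finitely supported distribution on $[0,1]\times\mathbb R^n$ for which*

$$\mu\Big\{v:\ N_\varepsilon\big(F_r(\tfrac12|v);\,0<r\le1\big)\ge c\,G_n\,\varepsilon^{-2}\log\frac1\delta\Big\}>\delta ,\tag{9}$$

*and there is one for which*

$$\mu\Big\{v:\ N^L_\varepsilon\big(F_r(\cdot|v);\,0<r\le1\big)\ge c\,G_n\,\varepsilon^{-2}\log\frac1\varepsilon\,\log\frac1\delta\Big\}>\delta .\tag{10}$$

The building block is a light central point that carries a fixed share of the weight seen from every point of a surrounding sphere. Configurations of this type underlie counterexamples to differentiation in infinite dimension (PREISS, 1983). The base $2/\sqrt3$ comes from the spherical cap in (2), as it does in the classical lower bound for kissing numbers (WYNER, 1965).

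*Proof.* **The building block.** Put $\eta=1/(2G_n)$. By (3) and uniform continuity, there is a finitely supported distribution $\sigma$ on the unit sphere such that

$$\int e^{-\beta|\xi-\zeta|^2}\sigma(d\xi)\le Ce^{-\beta}/G_n$$

for all unit vectors $\zeta$. Hence there is an absolute constant $c_1\in(0,\frac12]$ with

$$\frac{\eta e^{-\beta}}{\eta e^{-\beta}+(1-\eta)\int e^{-\beta|\xi-\zeta|^2}\sigma(d\xi)}\ge c_1\qquad(|\zeta|=1).\tag{11}$$

**From trees to distributions.** Consider a finite rooted tree with positive transition probabilities. Each node $a$ carries a distribution $Q_a$ on $[0,1]$. At an internal node, $Q_a$ is the mean of the distributions of the children. Each edge carries a displacement vector. Two kinds of branching are allowed.

1. A *plain* branching has two children, with displacements $0$ and $e_1$.
2. A *spherical* branching is specified by a signed measure $\Theta$. It has a central child with displacement $0$, probability $\eta$ and distribution $Q_a+(1-\eta)\Theta$. For each atom $\xi$ of $\sigma$, it has a peripheral child with displacement $\xi$, probability $(1-\eta)\sigma\{\xi\}$ and distribution $Q_a-\eta\Theta$.

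A leaf reached through displacements $\xi_1,\xi_2,\dots$ is placed at $\sum_i\rho^i\xi_i$, where $\rho>0$ is small. Let $V$ be the position of a random leaf and, given the leaf, let $W$ have the distribution carried by it.

Two leaves whose paths first differ at the $i$-th edge are at distance $\rho^i(|\xi_i-\xi_i'|+O(\rho))$. Fix a leaf $v$ with path $a_0,a_1,\dots$, and let $\rho\to0$. At the bandwidth $r=\rho^{i+1/2}$, the kernel tends to 1 on the leaves below $a_i$ and to 0 on the others. The sigmoid smoothing disappears because $r\to0$. Thus $F_r(\cdot|v)$ tends weakly to $Q_{a_i}$.

Suppose that the $i$-th edge belongs to a spherical branching. If it is central, the limits at $\rho^{i-1/2}$ and $\rho^{i+1/2}$ differ by $(1-\eta)\Theta$. If it is peripheral, the limit at $r=\rho^i/\sqrt\beta$ is $Q_{a_i}+\pi\Theta$, where $\pi$ is the ratio in (11) with $\zeta=\xi_i$. In both cases:

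> (∗) The interval $[\rho^{i+1/2},\rho^{i-1/2}]$ contains two bandwidths at which the limiting distributions differ by $\pi\Theta$, for some $\pi\ge c_1$.

**Choice of the tree.** Put $g=4\varepsilon/c_1$ and $\varepsilon_0=c_1/32$, so that $g\le\frac18$. Put also

$$K=\lfloor 1/(128\eta g^2)\rfloor\ge1,\qquad J=\lfloor\log_2(1/\delta)\rfloor\ge1 .$$

For an integer $k\ge1$, take the grid of $2^k$ equally spaced points from 0 to 1. Let $U$ be the uniform distribution on the grid, and $U_I$ the uniform distribution on a block $I$ of consecutive grid points.

A *stage* starts from $\frac12U+\frac12U_I$, where $I$ has left and right halves $I'$ and $I''$. It moves through the distributions

$$\tfrac12U+\tfrac12\big(\theta U_{I'}+(1-\theta)U_{I''}\big),$$

starting at $\theta=\frac12$, by spherical branchings with $\Theta=\frac g2(U_{I'}-U_{I''})$. These stop after $K$ steps, or as soon as $|\theta-\frac12|>\frac14$. In particular $\theta$ stays in $(0,1)$. A plain branching then ends the stage. It leads to $\frac12U+\frac12U_{I'}$ with probability $\theta$, and to $\frac12U+\frac12U_{I''}$ otherwise.

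The steps of $\theta$ are centred and have variance at most $\eta g^2$. By Kolmogorov's inequality, a stage has fewer than $K$ spherical steps with probability at most $16K\eta g^2\le\frac18$.

A *round* starts from $U$, with $I$ the whole grid, and consists of $k$ stages. It ends at $\frac12U+\frac12U_I$ with $I$ a single point. After the $J$-th round this node is a leaf. After an earlier round, a plain branching with equal probabilities leads either to a leaf carrying $U_I$ or to a new round starting from $U$.

All $J$ rounds are played with probability $2^{1-J}\ge2\delta$, and conditioning on this event does not change the law of the stages. By Markov's inequality, with conditional probability at least $\frac34$, at least half of the $Jk$ stages have $K$ spherical steps. So with probability greater than $\delta$ the path contains at least

$$JkK/2\ \ge\ c\,k\,G_n\,\varepsilon^{-2}\log(1/\delta)\tag{12}$$

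spherical steps.

**Counting.** In (∗), the two limiting distribution functions differ by at least $c_1g/2=2\varepsilon$ on the gap between $I'$ and $I''$. For $k=1$ this gap contains the point $\frac12$, where both are continuous. For $k=\lfloor\log_2(1/(2\varepsilon))\rfloor$ the gap is longer than $2\varepsilon$, so their Lévy distance is at least $2\varepsilon$.

The tree is finite. Hence, for a sufficiently small $\rho$, every spherical step on every path produces an $\varepsilon$-fluctuation. The intervals in (∗) lie in $(0,1]$ and do not overlap. Thus (12), with these two choices of $k$, gives (9) and (10). ∎

## 5. Conclusion

The iterated limit theorem of Kulczycki and Schiøler has been given a quantitative form that holds for every joint distribution. Let $N^*(n,\varepsilon,\delta)$ be the least bound on the number of $\varepsilon$-fluctuations of (5) that is valid, outside a set of $\mu$-measure at most $\delta$, for all $P$ and $d$. For $\varepsilon\le\varepsilon_0$ and $\delta\le\frac12$, Theorems 1 and 2 give

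$$c\Big(\frac{2}{\sqrt3}\Big)^{n}\le\frac{\varepsilon^2N^*(n,\varepsilon,\delta)}{\log(1/\delta)}\le Cn^4\Big(\frac2{\sqrt3}\Big)^{n}.$$

For responses in $[0,1]$ and bandwidths at most 1, the same two-sided estimate holds in the Lévy metric with the additional factor $\log(1/\varepsilon)$.

The correct polynomial factor in $n$ has not been determined. The proof uses the semigroup property and the positive definiteness of the Gaussian kernel, and no claim is made for other kernels.

## Appendix

(Proof of Theorem 1)

### A.1. Two Lemmas

The first lemma is a Gaussian version of the covering estimate in (DEVROYE and WAGNER, 1980). An energy argument replaces the covering and supplies the exponential rate.

**LEMMA 1** *Let $\nu$ be a probability measure on $\mathbb R^n$, and put $Z_u(x)=\int\phi_u(x-y)\,\nu(dy)$. For all $u>0$ and $y\in\mathbb R^n$,*

$$\int\frac{\exp\big(-(1-\frac1{4n})|x-y|^2/u\big)}{Z_u(x)}\,\nu(dx)\le\kappa_n:=Cn^{5/2}G_n .$$

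*Proof.* By scaling and translation, take $u=1$ and $y=0$. Let $E_k=\{x:k\le|x|^2<k+1\}$ for $k\ge0$. Write two points of $E_k$ as $x=a\xi$ and $x'=a'\xi'$, with $a,a'\ge0$ and unit vectors $\xi,\xi'$. Then

$$|x-x'|^2=(a-a')^2+aa'|\xi-\xi'|^2\le1+(k+1)|\xi-\xi'|^2 .$$

For a signed measure $\tau$ on the sphere, put $I(\tau)=\iint e^{-(k+1)|\xi-\xi'|^2}\tau(d\xi)\tau(d\xi')$. The kernel is positive definite, and its integral against $\sigma_n$ is constant on the sphere. So every probability measure $\tau$ satisfies

$$I(\tau)=I(\sigma_n)+I(\tau-\sigma_n)\ge I(\sigma_n).$$

A cap of chordal radius 1 has measure $\omega_n$. A cap of chordal radius $\frac12$ has measure at least $5^{-n}$, since $5^n$ such caps suffice to cover the sphere. Consequently, for every Borel set $H\subset E_k$,

$$\int_H Z_1\,d\nu\ge\iint_{H\times H}e^{-|x-x'|^2}\nu(dx)\nu(dx')\ge\gamma_k\,\nu(H)^2,$$

where

$$\gamma_k=e^{-1}\max\big\{e^{-(k+1)}\omega_n,\ e^{-(k+1)/4}5^{-n}\big\}\le1 .$$

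For $H_\lambda=\{x\in E_k:Z_1(x)\le\lambda\}$ this yields $\nu(H_\lambda)\le\lambda/\gamma_k$. Also $\nu(H_\lambda)\le\nu(E_k)$, and $H_\lambda$ is empty for $\lambda<e^{-4(k+1)}\nu(E_k)$. If $\nu(E_k)>0$, splitting the next integral at $\lambda=\nu(E_k)$ gives

$$\int_{E_k}\frac{d\nu}{Z_1}=\int_0^\infty\nu(H_\lambda)\frac{d\lambda}{\lambda^2}\le\frac{4(k+1)}{\gamma_k}+1\le\frac{5(k+1)}{\gamma_k}.$$

Multiply by $e^{-(1-1/(4n))k}$ and sum over $k$. For $k\le4n$, the first term in the maximum gives a total of at most $Cn^2/\omega_n$. For $k>4n$, the second term gives at most $C5^n\sum_{k>4n}(k+1)e^{-k/2}\le C$. Now apply (2). ∎

The second lemma is a variant of the classical energy inequality (GARSIA, 1973).

**LEMMA 2** *Let $a_1,\dots,a_K\ge0$ be adapted to a filtration $(\mathcal F_k)_{0\le k\le K}$. Suppose that $E[\sum_{i>k}a_i\mid\mathcal F_k]\le b$ for all $k$, where $b\ge1$. Then*

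$$E\exp\Big(\frac1{4b}\sum_k\log(1+a_k)\Big)\le2 .$$

*Proof.* Put $\bar a_k=E[a_k|\mathcal F_{k-1}]$, $\bar R=\sum\bar a_k$ and $R=\sum\log(1+a_k)$. Conditioning and summing over the last index, repeatedly, gives

$$E\bar R^p\le p!\sum_{i_1\le\dots\le i_p}E\,\bar a_{i_1}\cdots\bar a_{i_p}\le p!\,b^p .$$

Hence $Ee^{\bar R/(2b)}\le2$. The partial products of $(1+a_k)e^{-\bar a_k}$ form a supermartingale, so $Ee^{R-\bar R}\le1$. By Jensen's inequality $Ee^{(R-\bar R)/(2b)}\le1$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2. The Main Estimate

Let $f_t=f_t(W)$, $t>0$, be Borel functions of one of two types.

- **Type I.** The values lie in $[0,1]$. The function $t\mapsto f_t$ is continuously differentiable, with $t|\partial_tf_t|\le1$ and $\int_0^\infty|\partial_tf_t|\,dt\le1$. The norm is the absolute value, and $\Lambda=1$.
- **Type II.** The values are probability vectors of length $D$ and do not depend on $t$. The norm is half the $\ell^1$ norm, and $\Lambda=1+\log D$.

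In both cases the values lie in a convex set of diameter at most 1. Put

$$A_t(x)=\frac{E[f_t\,\phi_t(x-V)]}{E\,\phi_t(x-V)} .$$

The count $N_\varepsilon(A_t(x);t>0)$ is lower semicontinuous in $x$, hence measurable.

**PROPOSITION** *For $0<\varepsilon\le1$,*

$$\int\exp\Big(\frac{\varepsilon^2N_\varepsilon(A_t(x);\,t>0)}{Cn^4G_n\Lambda}\Big)\mu(dx)\le4 .\tag{13}$$

*Proof.* **Step 1: noisy observations.** Let $B_t$ be a Brownian motion independent of $(W,V)$, normalised to have density $(\pi t)^{-n/2}\phi_t$. Thus $E|B_t|^2=nt/2$. Put $Y_t=V+B_t$ and

$$h=\frac1{20n},\qquad t_j=e^{-jh}\ \ (j\in\mathbb Z),\qquad \ell=\Big\lceil\frac2h\log\frac1h\Big\rceil .$$

The $\sigma$-fields $\mathcal G_j=\sigma(Y_t:t\ge t_j)$ increase with $j$. By Bayes' formula and the independence of Brownian increments,

$$M_j:=A_{t_j}(Y_{t_j})=E[f_{t_j}\mid\mathcal G_j].$$

For bounded stopping times $\tau_0\le\dots\le\tau_K$,

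$$E\Big[\sum_i\|M_{\tau_i}-M_{\tau_{i-1}}\|^2\ \Big|\ \mathcal G_{\tau_0}\Big]\le3\Lambda .\tag{14}$$

To check this for Type I, let $\tau\le\tau'$ and write

$$(M_{\tau'}-M_\tau)^2=M_{\tau'}^2-M_\tau^2-2M_\tau(M_{\tau'}-M_\tau).$$

Given $\mathcal G_\tau$, the last term has mean at most $2E[\,|f_{t_{\tau'}}-f_{t_\tau}|\mid\mathcal G_\tau]$. Summation gives the bound $1+2$.

For Type II, $M$ is a martingale of probability vectors. By Pinsker's inequality, $2\|M_{\tau'}-M_\tau\|^2$ is at most the relative entropy of $M_{\tau'}$ with respect to $M_\tau$. Its conditional mean is the expected decrease of the Shannon entropy. These decreases add up to at most $\log D$.

**Step 2: one block of bandwidths.** Fix $j$, and put $s=t_{j+\ell}$ and $T=t_{j-\ell}$. Call the block $I_j=(t_{j+1},t_j]$ *good* if

$$|B_s|^2\le8ns\qquad\text{and}\qquad|B_T-B_s|^2\le8nT .$$

This event is independent of $V$. By Markov's inequality it fails with probability at most $\frac18$.

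The hypotheses are invariant under Brownian scaling, so in Steps 2 and 3 one may take $t_j=1$. Then

$$s=1/T\le h^2,\qquad 8ns\le h,\qquad u:=t-s\in[1-2h,1]\ \text{ for }t\in I_j .$$

Let $\nu$ be the law of $Y_s$, and let $Z_u$ be as in Lemma 1. Put $g_t(y)=E[f_t\mid Y_s=y]$, with the version given by Bayes' formula. The convolution property of Gaussian densities gives

$$A_t(x)=\frac1{Z_u(x)}\int g_t(y)\,\phi_u(x-y)\,\nu(dy).\tag{15}$$

Define

$$\Delta_j=\int_s^T\|\partial_tf_t\|\,dt\le1,\qquad \Psi(y,z)=\|A_s(y)-A_T(z)\|^2+E[\Delta_j\mid Y_s=y].$$

Since $\|g_t(y)-A_s(y)\|\le E[\Delta_j\mid Y_s=y]\le1$,

$$\|g_t(y)-A_T(z)\|^2\le\min\{1,2\Psi(y,z)\}.\tag{16}$$

Fix $x$ and $z$, abbreviate $Z_u=Z_u(x)$ and $Z_*=Z_{1-2h}(x)$, and put

$$b=b(x,z)=\frac1{Z_*}\int\Psi(y,z)\,\phi_1(x-y)\,\nu(dy),\qquad\lambda=\log(1+b).$$

Note that $\min\{1,b\}\le2\lambda$ and $b/(1+b)\le\lambda$. Both $\phi_u$ and $Z_u$ are nondecreasing in $u$. By (15), (16) and Jensen's inequality,

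$$\|A_t(x)-A_T(z)\|^2\le\min\{1,\,2bZ_*/Z_u\}\le4\lambda\qquad(t\in I_j).\tag{17}$$

Next it will be shown that

$$\int_{I_j}\|\partial_tA_t(x)\|\,dt\le4\lambda+5\sqrt\lambda .\tag{18}$$

Differentiation of (15) gives

$$\partial_tA_t(x)=\frac{\int\partial_tg_t\,\phi_u\,d\nu}{Z_u}+\frac{\int(g_t-A_T(z))\,\partial_u\phi_u\,d\nu}{Z_u}-\big(A_t(x)-A_T(z)\big)\frac{\partial_uZ_u}{Z_u},$$

where $\phi_u$ stands for $\phi_u(x-y)$.

The norm of the first term has integral at most $b$, by the definition of $\Psi$. This integral is also at most $h\le1$, because $t\|\partial_tf_t\|\le1$. So the first term contributes at most $2\lambda$.

Each of the other two terms has norm at most $\partial_uZ_u/Z_u$. On the range where $Z_u\le(1+b)Z_*$, each therefore contributes at most $\lambda$.

On the remaining range, apply the Cauchy–Schwarz inequality to the second term, with the positive measure $\partial_u\phi_u\,\nu(dy)\,du$. By (16) and $\int\partial_u\phi_u\,du\le\phi_1$, its contribution is at most

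$$(2bZ_*)^{1/2}\Big(\int_{(1+b)Z_*}^\infty\frac{dZ}{Z^2}\Big)^{1/2}=\sqrt{\frac{2b}{1+b}}\le\sqrt{2\lambda}.$$

By (17), the third term contributes on this range at most

$$(2bZ_*)^{1/2}\int_{(1+b)Z_*}^\infty Z^{-3/2}\,dZ\le2\sqrt{2\lambda}.$$

Since $3\sqrt2<5$, inequality (18) follows.

**Step 3: an adapted majorant.** The quantity $b(V,Y_T)$ depends on the unobserved point $V$. On a good block, $|V-Y_s|^2\le h$. The inequality $|p+q|^2/(\alpha+h)\le|p|^2/\alpha+|q|^2/h$, with $\alpha=1$ and with $\alpha=1-3h$, then gives

$$\phi_1(V-y)\le e\,\phi_{1+h}(Y_s-y),\qquad Z_{1-2h}(V)\ge e^{-1}Z_{1-3h}(Y_s).$$

So on a good block $b(V,Y_T)\le a_j$, where

$$a_j=e^2\,\mathbf 1\{|Y_s-Y_T|^2\le8nT\}\ \frac{\int\Psi(y,Y_T)\,\phi_{1+h}(Y_s-y)\,\nu(dy)}{Z_{1-3h}(Y_s)} .$$

The variable $a_j$ is $\mathcal G_{j+\ell}$-measurable.

Given $\mathcal G_{j-\ell}$, with $Y_T=z$, the law of $Y_s$ is

$$\nu_z(dy')=\phi_{T-s}(z-y')\,\nu(dy')/Z_{T-s}(z).$$

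If $|y'-z|^2\le8nT$, then for every $y$,

$$\frac{|z-y|^2-|z-y'|^2}{T-s}\le\frac2T\Big(\frac{|z-y'|^2}{n}+(n+1)|y-y'|^2\Big)\le16+h|y-y'|^2 .$$

That is, $\phi_{T-s}(z-y')\le e^{16+h|y-y'|^2}\phi_{T-s}(z-y)$. By Fubini's theorem,

$$E[a_j\mid\mathcal G_{j-\ell}]\le e^{18}\int\Psi(y,z)\Big[\int\frac{e^{h|y-y'|^2}\phi_{1+h}(y'-y)}{Z_{1-3h}(y')}\,\nu(dy')\Big]\nu_z(dy).$$

Now

$$\frac1{1+h}-h\ \ge\ 1-2h\ \ge\ \frac{1-5h}{1-3h},\qquad 5h=\frac1{4n}.$$

So Lemma 1, with $u=1-3h$, bounds the bracket by $\kappa_n$. Therefore

$$E[a_j\mid\mathcal G_{j-\ell}]\le e^{18}\kappa_n\,E\big[\|M_{j+\ell}-M_{j-\ell}\|^2+\Delta_j\ \big|\ \mathcal G_{j-\ell}\big].\tag{19}$$

**Step 4: summation over blocks.** Restrict attention to $|j|\le J$, and put $\lambda_j=\log(1+a_j)$. Within one residue class of $j$ modulo $2\ell$, the index intervals $[j-\ell,j+\ell]$ follow one another without overlap, and $\sum\Delta_j\le1$. By (14) and (19), Lemma 2 applies to each class, with the filtration $(\mathcal G_{j+\ell})$ and the bound $C\kappa_n\Lambda$.

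Consider also the sequence $M_i$ for $-J-\ell\le i\le J-\ell$. Let $\tau_0=-J-\ell$. Let $\tau_k$ be the first index after $\tau_{k-1}$ at which $M$ is farther than $\varepsilon/6$ from $M_{\tau_{k-1}}$, or $J-\ell$ if there is none. Put

$$R_0=\sum_k\log\big(1+\|M_{\tau_k}-M_{\tau_{k-1}}\|^2\big).$$

If $i<i'$ and $\|M_i-M_{i'}\|>\varepsilon/3$, then $(i,i']$ contains a time $\tau_k$ with an increment larger than $\varepsilon/6$. Since $\log(1+a)\ge a/2$ on $[0,1]$,

$$N_{\varepsilon/3}(M)\le72\,\varepsilon^{-2}R_0.\tag{20}$$

By (14), Lemma 2 applies to $R_0$ as well.

Thus $R=R_0+\sum_{|j|\le J}\lambda_j$ is a sum of $2\ell+1$ variables, each covered by Lemma 2. Convexity of the exponential gives

$$Ee^{R/\Gamma}\le2,\qquad\Gamma=C(2\ell+1)\kappa_n\Lambda\le Cn^4G_n\Lambda ,\tag{21}$$

where $\ell\le Cn\log(2n)$ was used.

**Step 5: counting.** Condition on $V=x$. Let $N(x)$ be the number of $\varepsilon$-fluctuations of $A_t(x)$ over the blocks $|j|\le J$. It is finite, because the path is continuously differentiable on the closure of this range. Fix a family of $N(x)$ fluctuations.

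Call a fluctuation good if both its endpoints lie in good blocks. Each fails to be good with probability at most $\frac14$. So with conditional probability at least $\frac12$, at least $N(x)/2$ of them are good. Good fluctuations are of three kinds.

1. *Both endpoints lie in the same block $I_j$.* If there are $k\ge1$ such fluctuations, (18) gives $k\varepsilon\le4\lambda_j+5\sqrt{\lambda_j}$. Hence $k\varepsilon\le8\lambda_j$ or $k^2\varepsilon^2\le100\lambda_j$. In both cases $k\le100\,\varepsilon^{-2}\lambda_j$.
2. *The endpoints lie in different blocks, and $\|A_t(x)-M_{j-\ell}\|>\varepsilon/3$ at an endpoint $t\in I_j$.* Then $36\,\varepsilon^{-2}\lambda_j>1$ by (17). A block contains endpoints of at most two fluctuations that leave it. So there are at most $72\,\varepsilon^{-2}\sum\lambda_j$ of this kind.
3. *All others.* Their endpoints lie in blocks $I_j\ne I_{j'}$ with $\|M_{j-\ell}-M_{j'-\ell}\|>\varepsilon/3$. The corresponding index intervals do not overlap, so (20) bounds their number.

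Altogether there are at most $172\,\varepsilon^{-2}R$ good fluctuations. Hence $R\ge\varepsilon^2N(x)/344$ with conditional probability at least $\frac12$. By (21),

$$\int\exp\Big(\frac{\varepsilon^2N(x)}{344\,\Gamma}\Big)\mu(dx)\le2Ee^{R/\Gamma}\le4 .$$

Monotone convergence as $J\to\infty$ proves (13). ∎

### A.3. Completion of the Proof

**Part (a).** Take $f_t=S((d-W)/\sqrt t)$. It is monotone in $t$, and $t|\partial_tf_t|\le\frac12\sup_u|uS'(u)|\le1$, so it is of Type I. Moreover $A_{r^2}(v)=F_r(d|v)$. Markov's inequality applied to (13), with $\log(4/\delta)\le3\log(1/\delta)$, gives (6).

**Part (b).** Round $W$ down to a multiple $\tilde W$ of $\varepsilon/4$. There are $D\le1+4/\varepsilon$ possible values. Let $f$ be the unit vector indicating the value of $\tilde W$. It is of Type II, with $\Lambda\le C\log(1/\varepsilon)$.

Reweight $P$ proportionally to $\phi_{r^2}(v-V)$. Under the new measure, $A_{r^2}(v)$ is the law of $\tilde W$, and $F_r(\cdot|v)$ is the distribution function of $W+r\zeta$. Here $\zeta$ is an independent variable with distribution function $S$, and $E|\zeta|=2\log2\le2$.

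Replacing $W$ by $\tilde W$ moves this distribution by at most $\varepsilon/4$ in the Lévy metric. The Lévy distance is at most the total variation distance, which convolution does not increase. Also, by Markov's inequality, the Lévy distance between the laws of $X$ and $X'$ is at most $(E|X-X'|)^{1/2}$. Therefore

$$L\big(F_r(\cdot|v),F_{r'}(\cdot|v)\big)\le\frac\varepsilon2+\|A_{r^2}(v)-A_{r'^2}(v)\|+\sqrt{2|r-r'|}.$$

Every $\varepsilon$-fluctuation in the Lévy metric is thus an $\varepsilon/4$-fluctuation of $A$, or has $|r-r'|>\varepsilon^2/32$. At most $32\,\varepsilon^{-2}$ of the latter fit into $(0,1]$. Now (7) follows from (13).

**Part (c).** The numerator and denominator of (4), divided by $m$, are empirical means of bounded continuous functions. So (1) gives the inner limit for all $r,d,v$ simultaneously.

Let $v$ lie in the support of $\mu$. As in the proof of Kulczycki and Schiøler, the probability measure proportional to $\phi_t(v-y)\mu(dy)$ gives the set $\{|y-v|\ge a\}$ a mass of at most

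$$\frac{e^{-3a^2/(4t)}}{\mu\{|y-v|<a/2\}} .$$

It therefore concentrates at $v$ as $t\to0$. If $F$ is continuous at $(d,v)$, then

$$E\big[S((d-W)/r)\mid V=y\big]=E\,F(d-r\zeta\,|\,y)\to F(d|v)\qquad\text{as }(r,y)\to(0,v).$$

This gives (8) at such points.

Now let $f_t$ be any family of Type I, with pointwise limit $f_0$ as $t\to0$. By (13), applied with $\varepsilon=1,\frac12,\frac13,\dots$, the limit of $A_t(v)$ exists $\mu$-almost everywhere. To identify it, put

$$\mathcal A_t\psi(v)=\frac{\int\psi(y)\phi_t(v-y)\mu(dy)}{\int\phi_t(v-y)\mu(dy)} .$$

By Lemma 1 and Fubini's theorem, $\mathcal A_t$ has norm at most $\kappa_n$ on $L^1(\mu)$. The concentration just shown gives $\mathcal A_t\psi\to\psi$ in $L^1(\mu)$ for bounded continuous $\psi$, and hence, by density, for all integrable $\psi$.

Put $\psi_t=E[f_t\mid V=\cdot\,]$. Then $A_t=\mathcal A_t\psi_t$ and $\psi_t\to\psi_0$ in $L^1(\mu)$. So the almost everywhere limit of $A_t(v)$ is $E[f_0\mid V=v]$. For the sigmoid family, $f_0=\mathbf 1\{W<d\}+\frac12\mathbf 1\{W=d\}$, which proves (8).

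Apply (8) to all rational $d$. For almost every $v$, monotonicity in $d$ then shows that $F_r(\cdot|v)\to F(\cdot|v)$ weakly. Weak convergence implies convergence of the quantiles of order $p$ whenever the limit has a unique quantile of that order. Since $F_r(\cdot|v)$ is continuous and strictly increasing, this applies first to $m\to\infty$ and then to $r\to0$. The proof of Theorem 1 is complete. ∎
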